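# Sharp relative error rates for the stationary density of an AR(1) model with log-concave innovations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stationary density of an AR(1) process with parameter $0<\varrho<1$ can be estimated at the root-$n$ rate in $L_1$. We determine how well it can be estimated in relative error at points whose tail probability is at most a negative power of $n$. The innovation density is unknown, log-concave, and has finite Fisher information for location and scale. We give an explicit rate and show that no estimator improves on it both at the true density and at a contiguous log-concave alternative. Whenever the rate tends to zero, a U-statistic of the residuals attains it, without a logarithmic loss. For normal innovations, consistency in ratio holds at tail probability $n^{-\beta}$ exactly when $\beta<1/(1-\varrho^2)$. In the last part of this range the optimal error is smaller, by a power of $n$, than the efficient influence function suggests. For certain bounded innovations, consistency extends to tail probabilities $\exp(-c\log^2 n)$, and no innovation density in our class permits a smaller order.

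**MSC2020 subject classifications:** Primary 62G07, 62G20; secondary 62G32, 62M10.

**Keywords and phrases:** Local minimax lower bound, log-concavity, relative error, U-statistic of increasing order.

## 1. Introduction

Let $X_0,\dots,X_n$ be a stretch of the stationary solution of

$$X_t=\varrho X_{t-1}+\varepsilon_t,\quad t\in\mathbb Z,$$

where $0<\varrho<1$ and the $\varepsilon_t$ are i.i.d. with density $f$, mean zero and variance $\sigma^2$. Neither $\varrho$ nor $f$ is known. The target is the density $g$ of $X_0=\sum_{j\ge0}\varrho^j\varepsilon_{-j}$. We write $\bar F$ and $\bar G$ for the survival functions of $f$ and $g$.

Schick and Wefelmeyer [18] estimate $g$ by convolving a growing number of rescaled estimators of $f$. For $f$ with finite Fisher information they obtain root-$n$ consistency in $L_1$ and asymptotic efficiency. Root-$n$ rates for linear processes in the supremum norm and in weighted $L_1$-norms are in [16, 17], and nonlinear autoregressions are treated in [19]. These results concern absolute errors. They leave open what can be said at points $x=x_n$ where $g(x)$ is far below $n^{-1/2}$, and in particular at points beyond all observations.

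In this paper we find the optimal order of the relative error at such points when $f$ is log-concave. Given $X_0>x$, the innovation $\varepsilon_0$ has density $W_xf$, where

$$W_x(y)=\frac{P(\varrho X_{-1}>x-y)}{\bar G(x)},\quad y\in\mathbb R.$$

With $u_n$ defined by $\bar F(u_n)=1/n$, set

$$r_n(x)=\Big(\frac1n\int_{-\infty}^{u_n}W_x^2(y)f(y)\,dy\Big)^{1/2}+\int_{u_n}^\infty W_x(y)f(y)\,dy. \tag{1.1}$$

The first term is the sampling error from innovations of a size that the sample contains. The second is the conditional probability that $\varepsilon_0$ is larger than these.

Theorem 2.1 bounds the relative error of a U-statistic in terms of $r_n(x)$ for known $\varrho$, uniformly over log-concave densities. Theorem 2.2 treats unknown $\varrho$ for a fixed $f$ with finite Fisher information for location and scale, at points with polynomially small or smaller tail probability. Theorem 2.3 gives the matching lower bound. Theorem 2.4 evaluates the rate in two examples. No regular variation or other asymptotic form of the tail is assumed in the first three theorems.

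The closest earlier work that we know on relative errors is by Huang, Lam and Liu [8]. For exceedance probabilities of i.i.d. sums they give conditions under which truncating the summands is harmless, and they derive sample size guidelines from these by an argument that they describe as not fully rigorous. The idea behind the second term in (1.1) is present there. Relative errors of bootstrap tail approximations for smooth functions of means are studied in [12]. Extrapolation based on an extreme value model is considered in [6] and, with residuals of heavy-tailed autoregressions, in [5]. The way in which many light-tailed innovations combine to produce an extreme of a moving average is described in [13]. We are not aware of matching upper and lower bounds for the relative error of the stationary density.

Several of our tools are borrowed. U-statistics of increasing order were used for linear processes in [15], and averaging over sample splits goes back to [7]. Truncated moment calculations of the kind that lead to (1.1) are familiar from [1, 3]. Measuring difficulty by a two-point subproblem follows [4, 2]. The main new steps are Lemma 3.5, which shows that past innovations are geometrically less influential than the current one at every level $x$, and the construction in Section 6 of a least favorable alternative that remains log-concave.

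## 2. Results

We treat the right tail; the left tail follows by a change of sign. Let $K$ be a bounded symmetric density with support in $[-1,1]$, let $K_b(x)=K(x/b)/b$, and let $k=\lfloor(\log n)^2\rfloor$. For real $s$ define

$$\hat g_s(x)=\frac{(n-k-1)!}{n!}\sum K_b\Big(x-\sum_{j=0}^k s^j(X_{i_j}-sX_{i_j-1})\Big),$$

where the outer sum runs over all tuples $(i_0,\dots,i_k)$ of distinct elements of $\{1,\dots,n\}$. This is the U-statistic counterpart of the V-statistic $\hat p$ in Section 2 of [18]. Our upper bounds are for this version.

For $M\ge2$ let $\mathcal P_M$ be the set of pairs $(\varrho,f)$ such that $1/M\le\varrho\le1-1/M$ and $f$ is a log-concave density with mean zero and variance in $[1/M,M]$. Let $\theta(x)=g(x)/\bar G(x)$ be the hazard rate of $X_0$. When the parameters matter we write $g_{\varrho,f}$ and $r_n(x;\varrho,f)$, and $P_{n,\varrho,f}$ for the law of the observations.

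**Theorem 2.1.** *There are constants $C$ and $n_0$, depending only on $M$ and $K$, with the following property. Let $n\ge n_0$ and $(\varrho,f)\in\mathcal P_M$, and let $x\ge0$ satisfy $\bar G(x)>0$ and $r_n(x)\le1/3$. Then $\theta(x)\le Cn$, and for $n^{-2}\le b\le1/\theta(x)$,*

$$E\Big|\frac{\hat g_\varrho(x)}{g(x)}-1\Big|\le C\Big(r_n(x)+\frac{(\log n)^6}{n^{1/2}}+b^2\theta^2(x)\Big).$$

For $b=n^{-2}$ the last term is negligible. For the remaining results we fix $\varrho$ and $f$ and use the following assumptions.

(A1) The density $f$ is log-concave and absolutely continuous, and $\int(1+y^2)f'(y)^2/f(y)\,dy$ is finite.

(A2) The points $x_n\ge0$ satisfy $0<\bar G(x_n)\le n^{-\delta}$ for some $\delta>0$ and all large $n$.

(A3) The estimator $\hat\varrho$ takes values in $n^{-1/2}\mathbb Z$, and $\hat\varrho-\varrho=O_P(n^{-1/2})$.

The rounded least squares estimator satisfies (A3). Rounding is Le Cam's discretization device, used for time series in [10]. We abbreviate $r_n=r_n(x_n;\varrho,f)$. We shall see that $r_n\le2$.

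**Theorem 2.2.** *Suppose* (A1)–(A3) *hold and $r_n\to0$. Let $b\ge n^{-2}$ satisfy $b^2\theta^2(x_n)=O(r_n)$; this is true whenever $n^{-2}\le b\le n^{-1/2}$. Then*

$$\frac{\hat g_{\hat\varrho}(x_n)}{g(x_n)}=1+O_P(r_n).$$

The next theorem shows that this rate cannot be improved, even if $\varrho$ is known.

**Theorem 2.3.** *Suppose* (A1) *and* (A2) *hold. For large $n$ there are densities $f_n$ with mean zero and the following properties.*

1. *They satisfy* (A1) *with bounded integrals, and their variances tend to $\sigma^2$.*
2. *The sequences $P_{n,\varrho,f_n}$ and $P_{n,\varrho,f}$ are mutually contiguous.*
3. *We have $g_{\varrho,f_n}(x_n)=(1-r_n/60)\,g_{\varrho,f}(x_n)$.*
4. *We have $r_n(x_n;\varrho,f_n)=O(r_n)$.*

*Consequently, with the infimum taken over all estimators $S$,*

$$\liminf_{n\to\infty}\ \inf_S\ \max_{h\in\{f,f_n\}}P_{n,\varrho,h}\Big(\Big|\frac{S}{g_{\varrho,h}(x_n)}-1\Big|\ge\frac{r_n}{120}\Big)>0. \tag{2.1}$$

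By properties 2 and 3, the estimator of Theorem 2.2 has relative error $O_P(r_n)$ under $f_n$ as well. Property 4 turns the two-point bound into a minimax statement.

**Corollary 2.1.** *Suppose* (A1) *and* (A2) *hold, $r_n\to0$, and $\varrho$ is known. Let $\mathcal F_n$ be the set of all $h$ with $(\varrho,h)\in\mathcal P_M$, $g_{\varrho,h}(x_n)>0$ and $r_n(x_n;\varrho,h)\le Mr_n$. If $M$ is large enough, then*

$$\inf_S\sup_{h\in\mathcal F_n}E_{\varrho,h}\Big|\frac{S}{g_{\varrho,h}(x_n)}-1\Big|\asymp r_n .$$

**Corollary 2.2.** *Suppose* (A1)–(A3) *hold and $n^{-2}\le b\le n^{-1/2}$. Then $r_n\to0$ if and only if*

$$P\big(n\bar F(\varepsilon_0)\le v\mid X_0>x_n\big)\to0\quad\text{for every }v>0. \tag{2.2}$$

*If* (2.2) *holds, then $\hat g_{\hat\varrho}(x_n)/g(x_n)\to1$ in probability. If it fails, no estimator is consistent in ratio under both $f$ and $f_n$. Condition* (2.2) *is implied by $n\bar G(x_n)\to\infty$, and it implies $-\log\bar G(x_n)=O(\log^2n)$.*

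A restriction such as log-concavity is needed to pass the level $1/n$. Suppose that $r_n\to0$ and $ng(x_n)\to0$, and consider

$$h_n=(1-1/n)f+\big(f(\cdot-x_n)+f(\cdot+x_n)\big)/(2n).$$

This density has mean zero and no more Fisher information for location than $f$. Its variance tends to $\sigma^2$, because $x_n^2=o(n)$ by Lemmas 3.3 and 3.4. Since $h_n\ge(1-1/n)f$ and the stationary densities converge in $L_1$, the sequence $P_{n,\varrho,f}$ is contiguous to $P_{n,\varrho,h_n}$. But $g_{\varrho,h_n}(x_n)\ge(g(0)+o(1))/(2n)$, so no estimator is consistent in ratio under both $f$ and $h_n$.

We next compare $r_n$ with the efficiency bound. Let $\gamma_j$ be the density of $X_0-\varrho^j\varepsilon_{-j}$. For known $\varrho$, the efficient influence function $\gamma^*(x,y)$ of [18] is $\sum_{j\ge0}(\gamma_j(x-\varrho^jy)-g(x))$ minus its $L_2(f)$-projection on $y$. The corresponding relative standard deviation is

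$$e_n=\frac1{g(x_n)}\Big(\frac1n\int\gamma^*(x_n,y)^2f(y)\,dy\Big)^{1/2}.$$

**Theorem 2.4.** (a) *Let $f$ be standard normal. Under* (A2), *we have $r_n\to0$ if and only if $\sqrt{2\log n}-(1-\varrho^2)x_n\to\infty$. If $\bar G(x_n)=n^{-\beta}$ and $\mu=\sqrt{\beta(1-\varrho^2)}$ lies in $(0,1)$, then $r_n=n^{-\kappa+o(1)}$ with*

$$\kappa=\begin{cases}1/2-\mu^2/(2-\varrho^2),&\mu\le1-\varrho^2/2,\\ (1-\mu)^2/\varrho^2,&\mu>1-\varrho^2/2,\end{cases}$$

*whereas $e_n=n^{-1/2+\mu^2/(2-\varrho^2)+o(1)}$ in both cases.*

(b) *Let $f(y)$ be proportional to $(1-y^2)_+^{\alpha-1}$ with $\alpha>2$, and let $x_n=1/(1-\varrho)-n^{-\nu}$ with $\nu>0$. Then*

$$-\log\bar G(x_n)\sim\frac{\alpha\nu^2\log^2n}{2\log(1/\varrho)}.$$

*If $\nu<1/\alpha$, then $r_n=n^{-(1-\alpha\nu)/2+o(1)}$. If $\nu\ge1/\alpha$, then $\liminf r_n>0$.*

In the normal case, $e_n$ therefore has the correct exponent up to $\mu=1-\varrho^2/2$, which is already beyond the range of the data. After that it is too large by a power of $n$. For $1-\varrho^2/2<\mu^2<1$ it tends to infinity, although the attainable relative error tends to zero. For $\varrho=0.9$, the relative error at tail probability $1/n$ is about $n^{-0.34}$, and consistency persists down to about $n^{-5.26}$. Since $\theta(x_n)=O(\sqrt{\log n})$ in this range, Theorem 2.2 also covers the bandwidths $n^{-\zeta}$, $1/4<\zeta<1/3$, proposed in [18].

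Part (b) shows that the order $\log^2n$ in Corollary 2.2 is attained.

## 3. Some auxiliary lemmas

Throughout this section $(\varrho,f)\in\mathcal P_M$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $K$ and may change from line to line. Monotonicity is meant in the weak sense.

We use the following standard facts. Convolutions and nondegenerate weak limits of log-concave densities are log-concave, and so are their distribution and survival functions; see [14]. If $Z$ has a log-concave density $p$ and standard deviation $s$, then $p\le1/s$ and $p(EZ)\ge1/(8s)$, and both $P(Z\ge EZ)$ and $P(Z\le EZ)$ are at least $1/e$; see Lemmas 5.4 and 5.5 of [11].

Let $F=1-\bar F$. Since $f/F$ is decreasing,

$$f(y)\ge F(y)f(z),\quad y\le z. \tag{3.1}$$

The function $\Lambda=-\log\bar F$ is convex. Its inverse $U$ on $(0,\infty)$ is increasing and concave, with $U'(t)=e^{-t}/f(U(t))$. The facts above, Chebyshev's inequality and (3.1) give

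$$U(1)\ge0,\quad U(t)\le Ce^{t/2},\quad U'(t)\ge ce^{-t},\quad U'(s)\le2e^{t-s}U'(t)\ \text{ for }1\le s\le t. \tag{3.2}$$

Let $\eta_0,\eta_1,\dots$ be independent standard exponential variables, and set

$$\xi_j=U(\eta_j),\qquad X=\sum_{j=0}^\infty\varrho^j\xi_j,\qquad Y=X-\xi_0.$$

These variables have the log-concave densities $f$, $g$ and $\gamma_0$, respectively.

Fix $x\ge0$ with $\bar G(x)>0$, and write $\theta=\theta(x)$ and $a=1/\theta$. The hazard rate is increasing, so $\theta\ge g(0)\ge1/(8M)$. Concavity of $\log\bar G$ yields

$$\bar G(x+v)\le e^{-\theta v}\bar G(x),\quad v\in\mathbb R. \tag{3.3}$$

We often use the consequence $\theta\bar G(x-la)\le e^lg(x)$ without comment.

The first lemma bounds densities and their derivatives by tail probabilities.

**Lemma 3.1.** *Let $m\le3$ and $Z=\sum_{i=1}^ma_i\zeta_i$, where $0<a_i\le1$ and the $\zeta_i$ are independent with density $f$ or a translate of $f$. Let $0<d\le8M$, and let $(R,R')$ be independent of $Z$. Then the density $p$ of $Z+R$ satisfies, almost everywhere,*

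$$|p^{(m-1)}(y)|\le\frac{C}{d^ma_1\cdots a_m}P(Z+R>y-md). \tag{3.4}$$

*If $m=2$, the densities of $Z+R$ and $Z+R'$ differ at any point $y$ by at most*

$$\frac{C}{d^2a_1a_2}E\big[|R-R'|;\ Z+\max(R,R')>y-2d\big]. \tag{3.5}$$

*Proof.* The statement is invariant under translations, so let the $\zeta_i$ have density $f$. There is $c_0>0$, depending only on $M$, with $F(-c_0)\ge1/4$. For $y\ge0$, (3.1) gives $\bar F(y-d)\ge\min(d,c_0)f(y)/4$. For $y<0$ we have $\bar F(y-d)\ge1/e$ and $f(y)\le C$. Hence $f(y)\le C\bar F(y-d)/d$ for all $y$.

Let $p_i$ be the density of $a_i\zeta_i$. It is unimodal, so its variation on $[y,\infty)$ is at most twice its supremum there. Thus

$$p_i(y)+|dp_i|([y,\infty))\le\frac{C}{da_i}P(a_i\zeta_i+d>y).$$

It follows that $\int\phi\,|dp_i|\le C(da_i)^{-1}E\phi(a_i\zeta_i+d)$ for increasing $\phi\ge0$. The derivative of order $m-1$ of the density of $Z$ is $p_1*dp_2*\dots*dp_m$. Applying the last inequality $m-1$ times proves (3.4) for $R=0$, and conditioning on $R$ gives the general case. For (3.5), integrate the bound on the derivative of the density of $Z$ between $y-R$ and $y-R'$ and take expectations. □

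**Lemma 3.2.** *If $\bar G(z)>0$, then $E[\xi_0\mid X>z]\ge(1-\varrho)z$, and*

$$E\big[|\xi_j|\mid X>z\big]\le C(1+z_+),\quad j\ge0.$$

*Proof.* Put $m_j=E[\xi_j\mid X>z]$. The function $P(X>z\mid\xi_j=\cdot)$ is increasing, and increasing functions of one random variable are positively correlated. Hence $m_j\ge0$ and $E[(-\xi_j)_+\mid X>z]\le\sigma$.

Let $X'$ arise from $X$ by exchanging $\xi_0$ and $\xi_j$. Since $X-X'=(1-\varrho^j)(\xi_0-\xi_j)$, we have

$$(\xi_0-\xi_j)(\mathbf 1[X>z]-\mathbf 1[X'>z])\ge0.$$

Taking expectations gives $m_j\le m_0$. Therefore $m_0\le E[X\mid X>z]\le m_0/(1-\varrho)$. Finally, $z\le E[X\mid X>z]\le z_++8M$, by (3.3) applied at the point $z_+$. □

Define $\tau=\tau(x)$ by

$$P(\eta_0>\tau\mid X>x)=1/3.$$

Positive correlation shows that $\tau\ge\log3>1$.

**Lemma 3.3.** *We have*

$$x\le Ce^{\tau/2},\qquad\theta\le Ce^{\tau},\qquad-\log\bar G(x)\le C\tau^2.$$

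*If $(\varrho,f)$ is fixed and* (A1) *holds, then $\theta(1+x)=o(e^{\tau/2})$ as $\tau\to\infty$.*

*Proof.* The conditional density $W_xf$ of $\xi_0$ is log-concave. It thus puts mass at least $1/e>1/3$ to the right of its mean, and Lemma 3.2 gives

$$(1-\varrho)x\le U(\tau). \tag{3.6}$$

This and (3.2) prove the first bound.

Let $d=U(\tau+1)-U(\tau)$. For $s\le\tau$, concavity gives $U(s+1)\ge U(s)+d$. Hence

$$\bar G(x+d)\ge\int_0^\tau P\big(Y>x+d-U(s+1)\big)e^{-s-1}\,ds\ge\frac2{3e}\bar G(x).$$

By (3.3), $\theta d\le2$. Since $d\ge U'(\tau+1)$, we obtain

$$\theta\le2e^{\tau+1}f(U(\tau+1)), \tag{3.7}$$

which proves the second bound.

By (3.2) there is an integer $J\le C\tau$ with $\varrho^JU(\tau+1)\le d$. If $\eta_j>\tau+1$ for all $j<J$ and $\sum_{j\ge J}\varrho^j\xi_j\ge0$, then $X>U(\tau)/(1-\varrho)\ge x$. This event has probability at least $e^{-J(\tau+1)-1}$, which proves the third bound.

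Under (A1), the Cauchy–Schwarz inequality gives, for $y=U(\tau+1)$,

$$(1+y)f(y)\le\int_y^\infty(1+v)|f'(v)|\,dv=o(\bar F(y)^{1/2})=o(e^{-\tau/2}).$$

Combine this with (3.6) and (3.7). □

For $T\ge1$ and measurable $h\ge0$ on $(0,\infty)$, set

$$\|h\|_T=\Big(\int_0^Th^2(t)e^{-t}\,dt\Big)^{1/2},\qquad N_T(h)=e^{-T/2}\|h\|_T+\int_T^\infty h(t)e^{-t}\,dt.$$

By the Cauchy–Schwarz inequality,

$$\int_s^\infty h(t)e^{-t}\,dt\le e^{(T-s)/2}N_T(h),\quad0\le s\le T. \tag{3.8}$$

If $h$ is increasing, then

$$h(s)\le e^s\int_s^\infty h(t)e^{-t}\,dt\le e^sE[h(\eta_0)],\quad s>0. \tag{3.9}$$

Let $w_z(t)=P(X>z\mid\eta_0=t)$ and $R_T(z)=N_T(w_z)/\bar G(z)$, so that $r_n(x)=R_{\log n}(x)$. From (3.9) we get $\|w_z\|_T\le e^{T/2}\bar G(z)$, and hence $R_T(z)\le2$. If $\tau>T$, then $R_T(x)>1/3$.

**Lemma 3.4.** *If $\tau\le T$, then $R_T(x)\ge e^{(\tau-T)/2}/3$, and $R_T(z)\le5R_T(x)$ for all $z\le x$.*

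*Proof.* The first claim is (3.8) with $s=\tau$. Log-concavity of the survival function of $Y$ gives $w_z(t)w_x(s)\le w_z(s)w_x(t)$ for $s\le t$. Integrating over $s\in(0,\tau)$ against $e^{-s}$ yields

$$\frac{w_z(t)}{\bar G(z)}\le\frac32\,\frac{w_x(t)}{\bar G(x)},\quad t\ge\tau.$$

Since $\|w_z\|_\tau\le e^{\tau/2}\bar G(z)$, we conclude that $R_T(z)\le e^{(\tau-T)/2}+\frac32R_T(x)\le5R_T(x)$. □

The next lemma is the reason why only $\varepsilon_0$ appears in (1.1).

**Lemma 3.5.** *For $j\ge1$ let $w_{z,j}(u)=P(X>z,\ \eta_0\le T\mid\eta_j=u)$. Then*

$$N_T(w_{z,j})\le C\big(e^{-T/2}\bar G(z)+\varrho^{j/2}N_T(w_z)\big).$$

*Proof.* Write $q=\varrho^j$ and $w=w_z$. We first show that for each $t>0$ there is $v\in(0,t]$ with

$$e^v\le C(1+qe^t)\quad\text{and}\quad q\big(U(t)-U(v)\big)\le(1-q)\big(U(t+1)-U(t)\big).$$

For $t\le1$ take $v=t$. For $1\le v\le t$, (3.2) gives

$$U(t)-U(v)\le2e^{t+1-v}U'(t+1)\le2e^{t+1-v}\big(U(t+1)-U(t)\big).$$

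Since $1-q\ge1/M$, the choice $e^v=\min\{e^t,\max\{e,2eMqe^t\}\}$ works for $t>1$.

Put $t'=(1-q)(t+1)+qu$. The choice of $v$ and concavity of $U$ imply

$$U(t)+qU(u)\le(1-q)U(t+1)+qU(u)+qU(v)\le U(t')+qU(v).$$

Thus $\Phi(t,u)=P(X>z\mid\eta_0=t,\eta_j=u)$ satisfies $\Phi(t,u)\le\Phi(t',v)$. Applying (3.9) in the second argument of $\Phi$ gives

$$\Phi(t,u)\le\min\big\{e^uw(t),\ C(1+qe^t)w(t')\big\}.$$

We insert this into $w_{z,j}(u)=\int_0^T\Phi(t,u)e^{-t}\,dt$.

The range $t\le u$ contributes at most $C\int_0^u(q+e^{-t})w(t')\,dt$. Here $t'\le u+1$ and $dt'/dt\ge1/M$, so the part with the factor $q$ is at most $Cq\int_0^{u+1}w(t)\,dt$. If $q>1/4$, the part with the factor $e^{-t}$ obeys the same bound. If $q\le1/4$, it is at most

$$C\int_0^\infty e^{-t}w(t+1+u/4)\,dt\le Ce^{u/4}\bar G(z).$$

In the range $u<t\le T$ we have $t'\le t+1$, and the integrand is at most $C(e^{-t}+\min\{e^{u-t},q\})w(t+1)$. Altogether,

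$$w_{z,j}(u)\le Ce^{u/4}\bar G(z)+Ch(u),\qquad h(u)=\int_0^{\max(u,T)+1}\min\{e^{u-t},q\}\,w(t)\,dt.$$

The function $u\mapsto e^{u/4}$ has $N_T$-norm at most $Ce^{-T/2}$. The function $s\mapsto e^{-s/2}\min\{e^s,q\}$ has integral $4q^{1/2}$ over $\mathbb R$, so Young's convolution inequality gives $\|h\|_T\le4q^{1/2}\|w\|_{T+1}$. By (3.9),

$$e^{-T/2}\|w\|_{T+1}\le e^{-T/2}\|w\|_T+e^{-T}w(T+1)\le eN_T(w).$$

Finally,

$$\int_T^\infty h(u)e^{-u}\,du\le q\int_0^\infty w(t)\min\{e^{-T},e^{1-t}\}\,dt\le eqN_T(w).$$

Hence $N_T(h)\le Cq^{1/2}N_T(w)$. □

## 4. Proof of Theorem 2.1

Let $T=\log n$ and $z=x-2a$. Since $r_n(x)\le1/3$, we have $\tau\le T$. Lemma 3.3 gives $\theta\le Cn$ and $\theta(1+x)\le Cn^2$.

Put $X^{(k)}=\sum_{j\le k}\varrho^j\xi_j$ and $D=X-X^{(k)}$. The variable $D$ is centered, log-concave and independent of $\eta_0,\dots,\eta_k$. Therefore

$$\mathbf 1[X^{(k)}>y]\le e\,P(X>y\mid\eta_0,\dots,\eta_k),\quad y\in\mathbb R. \tag{4.1}$$

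We begin with the bias. The mean of $\hat g_\varrho(x)$ is $K_b*g_k(x)$, where $g_k$ is the density of $X^{(k)}$. Using (3.5) with $Z=\xi_0+\varrho\xi_1$ and $d=a$, and then Lemma 3.2 and (4.1), we find

$$|g_k(x)-g(x)|\le C\theta^2\big(E[|D|;X>z]+E|D|\,P(X^{(k)}>z)\big)\le C\varrho^k\theta(1+x)g(x).$$

By (3.4) with $m=3$, we have $|g_k''|\le C\theta^3\bar G(x-4a)\le C\theta^2g(x)$ on $[x-b,x+b]$. As $K$ is symmetric,

$$|E\hat g_\varrho(x)-g(x)|\le C(\varrho^kn^2+b^2\theta^2)g(x). \tag{4.2}$$

Here $\varrho^kn^2\le n^{-1/2}$ for $n\ge n_0$.

We turn to the stochastic error. The estimator $\hat g_\varrho(x)$ is a U-statistic in the standard exponential variables $\Lambda(\varepsilon_i)$ with kernel

$$h(t_0,\dots,t_k)=K_b\Big(x-\sum_{j=0}^k\varrho^jU(t_j)\Big).$$

Choose disjoint blocks in $\{1,\dots,n\}$ of sizes $n_j=\lfloor n/(2(j+1)^2)\rfloor$, $j=0,\dots,k$. Let $\hat S(h)$ be the average of $h$ over all tuples whose $j$th entry comes from the $j$th block. Then $\hat g_\varrho(x)$ is the average of $\hat S(h)$ over all permutations of the innovations.

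Set $T_j=T-4\log(j+1)$. For $n\ge n_0$ we have $T_j>0$ and

$$1/n_j\le4(j+1)^2/n,\qquad e^{T_j}/n_j\le4/(j+1)^2. \tag{4.3}$$

Write $h=h^{(1)}+h^{(2)}$ with $h^{(1)}=h\,\mathbf 1[t_j\le T_j\text{ for all }j]$. Below, kernels are evaluated at $(\eta_0,\dots,\eta_k)$. Jensen's inequality gives

$$E|\hat g_\varrho(x)-E\hat g_\varrho(x)|\le\big(\operatorname{Var}\hat S(h^{(1)})\big)^{1/2}+2E[h^{(2)}]. \tag{4.4}$$

For $1\le i\le k$, let $\mathcal A_i$ be generated by the $\eta_l$ with $l\le k$ and $l\ne i$. From (3.4) with $m=1$, the inequality $b\le a$ and (4.1),

$$E[h\mid\mathcal A_i]\le C\theta\varrho^{-i}P(X>z\mid\mathcal A_i). \tag{4.5}$$

Put $w_{z,0}=w_z$. In each term of the first sum below, apply (4.5) with an index $i\in\{1,2\}$ that does not occur in the event. With (3.8) this yields

$$E[h^{(2)}]\le E[h;\eta_0>T]+\sum_{j=1}^kE[h;\eta_0\le T,\eta_j>T_j]\le C\theta\sum_{j=0}^k(j+1)^2N_T(w_{z,j}). \tag{4.6}$$

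For the variance, we sort pairs of tuples by the set $I$ of positions at which they agree. This gives

$$\operatorname{Var}\hat S(h^{(1)})\le\sum_{\emptyset\ne I\subset\{0,\dots,k\}}E[h_I^2]\prod_{j\in I}\frac1{n_j},\qquad h_I=E[h^{(1)}\mid\eta_j,\,j\in I]. \tag{4.7}$$

Let $\chi_I=\mathbf 1[\eta_j\le T_j,\ j\in I]$, and define

$$H_I=\begin{cases}P(X>z\mid\eta_j,\,j\in I),&0\in I,\\ P(X>z,\ \eta_0\le T\mid\eta_j,\,j\in I),&0\notin I.\end{cases}$$

Let $m=\min I$ and $l\in I\setminus\{m\}$. Then $H_I$ is increasing in $\eta_l$, and integrating out $\eta_l$ turns it into $H_{I\setminus\{l\}}$. By (3.9), $H_I\le e^{T_l}H_{I\setminus\{l\}}$ on $\{\eta_l\le T_l\}$. Hence

$$E[H_I^2\chi_I]\le e^{T_l}E[H_{I\setminus\{l\}}^2\chi_{I\setminus\{l\}}].$$

We remove all such $l$ in turn and use (4.3) to obtain

$$E[H_I^2\chi_I]\prod_{j\in I}\frac1{n_j}\le4(m+1)^2N_T^2(w_{z,m})\prod_{l\in I\setminus\{m\}}\frac4{(l+1)^2}. \tag{4.8}$$

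Suppose $I$ does not contain $\{1,\dots,k\}$. The smallest $i\ge1$ outside $I$ is at most $|I|+1$. Dropping the truncations outside $I\cup\{0\}$ and applying (4.5) gives $h_I\le C\theta\varrho^{-|I|}H_I\chi_I$. Since $\prod_{l\ge1}(1+4\varrho^{-2}(l+1)^{-2})\le C$, these sets contribute to (4.7) at most

$$C\theta^2\sum_{m=0}^k(m+1)^2N_T^2(w_{z,m}). \tag{4.9}$$

For the two remaining sets, (4.1) and $b\ge n^{-2}$ give $h_I\le Cn^2H_I\chi_I$. The product in (4.8) is then at most $4^k/((k+1)!)^2$, which is below $n^{-4}$ for $n\ge n_0$. So these sets also contribute at most (4.9).

Now combine (4.4), (4.6) and (4.9) with Lemmas 3.5 and 3.4:

$$E|\hat g_\varrho(x)-E\hat g_\varrho(x)|\le C\theta\bar G(z)\big(R_T(z)+k^3n^{-1/2}\big)\le Cg(x)\big(r_n(x)+k^3n^{-1/2}\big).$$

Together with (4.2), this proves the theorem. □

## 5. Proof of Theorem 2.2

Choose $M$ with $1/M<\varrho<1-1/M$ and $1/M<\sigma^2<M$. We use the notation of Section 3 with $x=x_n$, and take $n$ large. Since $r_n\to0$, we have $\tau\le\log n$. By (A2) and Lemma 3.3, $\tau\ge c\sqrt{\delta\log n}$. Lemmas 3.3 and 3.4 then give

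$$(\log n)^6n^{-1/2}=o(r_n),\qquad\theta(1+x)n^{-1/2}=o(r_n). \tag{5.1}$$

In particular, $b\le n^{-1/2}$ implies $b^2\theta^2=O(r_n)$.

Let $s_n=\varrho+O(n^{-1/2})$ be deterministic, and put $\Delta=|s_n-\varrho|(1+x)$. By (5.1), $\theta\Delta=o(r_n)$. Write $X(s)$, $Y(s)$, $g_s$ and $\bar G_s$ for $X$, $Y$, $g$ and $\bar G$ with $s$ in place of $\varrho$. For $s$ and $s'$ between $\varrho$ and $s_n$,

$$|X(s)-X(s')|=|Y(s)-Y(s')|\le|s-s'|V,\qquad V=\sum_{j\ge1}j(1-1/M)^{j-1}|\xi_j|.$$

By Lemma 3.2, the conditional mean of $V$ given $X(s)>y$ is at most $C(1+y_+)$. The same holds given $Y(s)>y$, because $Y(s)/s$ is a copy of $X(s)$ built from $\xi_1,\xi_2,\dots$. Markov's inequality yields, for $y\le x+a$,

$$\bar G_s(y)\le2\bar G_{s'}(y-C\Delta),\qquad P(Y(s)>y)\le2P(Y(s')>y-C\Delta). \tag{5.2}$$

By (3.4), $g\le C\theta\bar G(x)$ on $[x,\infty)$, and so $\bar G(x+C\Delta)\ge\bar G(x)/2$. Thus (5.2) gives

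$$\bar G(x)/4\le\bar G_s(x)\le\bar G_s(x-2a)\le C\bar G(x). \tag{5.3}$$

For $t\ge1$ we have $x-U(t)\le x$, and (5.2) bounds $P(X(s_n)>x\mid\eta_0=t)$ by $2w_{x-a}(t)$. For $t<1$, (3.9) bounds it by $e\bar G_{s_n}(x)$. From (5.3) and Lemma 3.4 we conclude that

$$r_n(x;s_n,f)=O(r_n). \tag{5.4}$$

Next we compare the densities. Pass from $X(s)$ to $X(s')$ in two steps, changing first the coefficient of $\xi_1$ and then all others. Apply (3.5) with $Z=\xi_0+s^2\xi_2$ in the first step and with $Z=\xi_0+s'\xi_1$ in the second. This gives

$$|g_{s'}(x)-g_s(x)|\le C\theta^2|s'-s|\,E\big[V;\ X(s)>x-2a-|s'-s|V\big].$$

Divide by $|s'-s|$ and let $s'\to s$. By dominated convergence, Lemma 3.2 and (5.3), the Dini derivatives of $s\mapsto g_s(x)$ are bounded in absolute value by $C\theta(1+x)g(x)$ between $\varrho$ and $s_n$. Hence

$$g_{s_n}(x)/g(x)=1+O(\theta\Delta)=1+o(r_n). \tag{5.5}$$

By (5.3) and (5.5), the hazard rate of $X(s_n)$ at $x$ is $O(\theta)$. We may therefore apply Theorem 2.1 to $(s_n,f)$. In view of (5.1), (5.4) and (5.5), it shows that

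$$\hat g_{s_n}(x)/g(x)=1+O_P(r_n)\quad\text{under }P_{n,s_n,f}. \tag{5.6}$$

Since $f$ has finite Fisher information for location and finite variance, the model with $f$ fixed is locally asymptotically normal in $\varrho$ at the rate $n^{1/2}$; see [9] and Section 2 of [18]. Thus $P_{n,s_n,f}$ and $P_{n,\varrho,f}$ are mutually contiguous, and (5.6) also holds under $P_{n,\varrho,f}$.

For each $L$, the grid $n^{-1/2}\mathbb Z$ has at most $2L+1$ points within $Ln^{-1/2}$ of $\varrho$. The maximum of $|\hat g_s(x)/g(x)-1|$ over these points is therefore $O_P(r_n)$. The theorem now follows from (A3). □

## 6. Proof of Theorem 2.3

Choose $M$ as in Section 5, write $x=x_n$, and take $n$ large. In this section let

$$T=\max(\log n,\tau),\qquad R=R_T(x),\qquad k=\lfloor T^2\rfloor.$$

If $\tau\le\log n$, then $R=r_n$. Otherwise both $R$ and $r_n$ lie in $[1/3,2]$. In either case $R\ge r_n/6$. By (A2) and Lemma 3.3, $\tau\to\infty$ and $T=O(\tau^2)$. Lemmas 3.3 and 3.4 give

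$$\big(k+\theta(1+x)\big)e^{-T/2}=o(R). \tag{6.1}$$

We first construct the direction of the perturbation. Let $D=\Lambda(x-Y)$. Up to a null set, $\{X>x\}=\{\eta_0>D\}$. Given this event, $\eta_0-D$ is standard exponential and independent of $D$. With $p(v)=P(D>v\mid X>x)$, it follows from (3.9) that

$$\frac{w_x(s)}{\bar G(x)}\le e^sP(\eta_0>s\mid X>x)=1+\int_0^se^vp(v)\,dv. \tag{6.2}$$

Define

$$A(s)=\int_0^{\min(s,T)}e^vp(v)\,dv,\qquad B=\Big(\int_0^Te^vp^2(v)\,dv\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $A\le e^{T/2}B$, and Young's inequality gives $\|A\|_T\le2B$. By (6.2), $R\le e^{-T/2}(2+3B)$. In view of (6.1),

$$e^{-T/2}B\ge R/4. \tag{6.3}$$

Let $Q$ be the conditional law of $\xi_0$ given $X=x$, which has density $\gamma_0(x-y)f(y)/g(x)$. The conditional law of $x-Y$ given $X>x$ has density $\gamma_0(x-y)\bar F(y)/\bar G(x)$. The ratio of the first density to the second is proportional to $f/\bar F$, which is increasing. So $Q$ is stochastically larger, that is, $Q(\Lambda>v)\ge p(v)$. Hence

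$$\int A(\Lambda)\,dQ=\int_0^Te^vp(v)\,Q(\Lambda>v)\,dv\ge B^2. \tag{6.4}$$

A perturbation in the direction $A(\Lambda)$ could destroy log-concavity. We use instead the convex majorant of $e^{-T/2}A/B$ given by

$$H(t)=\frac{e^{-T/2}}B\int_0^T(t-v+1)_+\,e^vp(v)\,dv,\quad t\ge0.$$

This function is nonnegative and increasing, with $H'\le1$. The function $s\mapsto(s+1)_+e^{-s/2}$ has integral $4e^{1/2}$, so Young's inequality gives

$$E[H^2(\eta_0)]\le16e^{1-T}\le16e/n. \tag{6.5}$$

We have $0\le e^{-T/2}A/B\le\min(H,1)$, and $1-e^{-u}\ge u/2$ on $[0,1]$. Thus (6.3) and (6.4) imply

$$\int e^{-H(\Lambda)}\,dQ\le1-R/8. \tag{6.6}$$

For $0\le\lambda\le1$ set

$$\tilde f_\lambda=fe^{-\lambda H(\Lambda)}/\omega_\lambda,\qquad\omega_\lambda=E[e^{-\lambda H(\eta_0)}].$$

Since $H(\Lambda)$ is convex, $\tilde f_\lambda$ is a log-concave density. Since $H(\Lambda)$ is increasing, $\tilde f_\lambda$ is stochastically smaller than $f$. Denote its mean by $-m_\lambda$. By (6.5),

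$$1-\omega_\lambda\le Ce^{-T/2},\qquad\int(\tilde f_\lambda/f-1)^2f\,dy\le Ce^{-T},\qquad0\le m_\lambda\le Ce^{-T/2}. \tag{6.7}$$

The density $f^\lambda=\tilde f_\lambda(\cdot-m_\lambda)$ has mean zero. As $f$ has a finite fourth moment, the variance of $f^\lambda$ tends to $\sigma^2$ uniformly in $\lambda$. In particular $(\varrho,f^\lambda)\in\mathcal P_M$.

We now verify property 3. By the quantile coupling, there are variables $\tilde\xi_j\le\xi_j$ with density $\tilde f_\lambda$, each an increasing function of $\eta_j$. Set

$$X^\lambda=\sum_{j\ge0}\varrho^j(\tilde\xi_j+m_\lambda),\qquad X^\circ=\sum_{j\le k}\varrho^j\tilde\xi_j+\sum_{j>k}\varrho^j\xi_j.$$

Then $X^\lambda$ has density $g^\lambda=g_{\varrho,f^\lambda}$. By (6.1) and (6.7),

$$\max(X^\lambda,X^\circ)\le X+a. \tag{6.8}$$

Take $\lambda=1$. We use $\tilde f_1\le f/\omega_1$ in the coordinates $1,\dots,k$ and (6.6) in coordinate $0$. This bounds the density of $X^\circ$ at $x$ by

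$$\omega_1^{-k-1}(1-R/8)g(x)\le\big(1-R/8+o(R)\big)g(x).$$

By (3.5) with $Z=\tilde\xi_0+\varrho\tilde\xi_1$ and (6.8), the densities of $X^1$ and $X^\circ$ differ at $x$ by at most

$$C\theta^2E\Big[m_1+\sum_{j>k}\varrho^j(\xi_j-\tilde\xi_j);\ X>x-3a\Big].$$

Positive correlation gives $E[\tilde\xi_j\mid X>x-3a]\ge-m_1$. By Lemma 3.2 and (6.1), the last display is therefore at most

$$C\theta\big(e^{-T/2}+\varrho^k(1+x)\big)g(x)=o(R)g(x).$$

It follows that

$$g^1(x)\le(1-R/10)g(x)\le(1-r_n/60)g(x).$$

The law of $X^\lambda$ is weakly continuous in $\lambda$, because that of each summand is and the series converges in $L_2$ uniformly in $\lambda$. The densities $g^\lambda$ have a common Lipschitz constant, by (3.4) with $m=2$ and $d=1$. Hence $g^\lambda(x)$ is continuous in $\lambda$. Since $g^0=g$, we can choose $\lambda=\lambda_n$ with $g^\lambda(x)=(1-r_n/60)g(x)$. Set $f_n=f^{\lambda_n}$. This proves property 3.

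For property 1 it remains to bound the information. Since $H'\le1$ and $\Lambda'=f/\bar F$, we have $|\tilde f_\lambda'/\tilde f_\lambda|\le|f'|/f+f/\bar F$. Also $\tilde f_\lambda\le2f$. For $y<0$ the hazard rate $f/\bar F$ is bounded. For $y\ge0$,

$$(1+y)\frac{f(y)}{\bar F(y)}\le E\Big[(1+|\xi_0|)\frac{|f'(\xi_0)|}{f(\xi_0)}\ \Big|\ \xi_0>y\Big].$$

The right side belongs to $L_2(f)$, by (A1) and Hardy's inequality in the variable $\bar F(y)$. So the integrals in (A1) are bounded for $\tilde f_\lambda$, and hence for $f_n$. These densities are absolutely continuous, because they are locally so in the interior of the support, vanish at its ends, and have integrable derivatives.

We turn to property 2. Since $\varrho$ is fixed, the observations are equivalent to the independent variables $X_0,\varepsilon_1,\dots,\varepsilon_n$. The weak convergence argument just used shows that $g_{\varrho,f_n}\to g$ pointwise, and thus in $L_1$. It therefore suffices to compare the laws of the innovations.

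Let $L_n=\prod_{i=1}^n(\tilde f_\lambda/f)(\varepsilon_i)$. Under $f$, the second moment of $L_n$ is bounded, by (6.7). By (6.5), $\log L_n$ has bounded variance. Its mean is at most zero, and it satisfies

$$E\log L_n=-n\big(\lambda E[H(\eta_0)]+\log\omega_\lambda\big)\ge-\tfrac n2E[H^2(\eta_0)]\ge-8e.$$

Thus $L_n$ is uniformly integrable and bounded away from zero in probability. Hence the $n$-fold products of $f$ and $\tilde f_\lambda$ are mutually contiguous. After a translation, the same is true of $f(\cdot-m_\lambda)$ and $f_n$. It is also true of $f$ and $f(\cdot-m_\lambda)$, because $m_\lambda=O(n^{-1/2})$ and a location family with finite Fisher information is locally asymptotically normal; see Chapter 7 of [20]. This proves property 2.

Property 4 is immediate if $\tau>\log n$, since then $r_n>1/3$. Let $\tau\le\log n$. By (3.4) and (6.8), $|(g^\lambda)'|\le C\theta g(x)$ on $[x,\infty)$. Since $g^\lambda(x)\ge g(x)/2$, it follows that $P(X^\lambda>x)\ge cg(x)/\theta=c\bar G(x)$. Moreover, $P(X^\lambda>x\mid\eta_0=t)\le w_{x-a}(t)$ by (6.8). Lemma 3.4 now yields $r_n(x;\varrho,f_n)\le Cr_n$.

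Finally, by property 3 the two events $\{|S/g_{\varrho,h}(x_n)-1|<r_n/120\}$, $h\in\{f,f_n\}$, are disjoint. If (2.1) failed, then along a subsequence each would have probability tending to one under its own law. This contradicts property 2. □

## 7. Proofs of the corollaries and of Theorem 2.4

*Proof of Corollary 2.1.* The upper bound follows from Theorem 2.1 with $b=n^{-2}$ and from (5.1). For large $M$ and $n$, both $f$ and $f_n$ belong to $\mathcal F_n$. The lower bound then follows from (2.1). □

*Proof of Corollary 2.2.* Let $T=\log n$ and $q_n(v)=P(\eta_0>T-v\mid X>x_n)$ for $0\le v\le T$. Inequalities (3.8) and (3.9) give

$$e^{-v/2}q_n(v)\le r_n\le\big(e^{-v}+q_n(v)\big)^{1/2}+q_n(v).$$

Hence $r_n\to0$ is equivalent to (2.2). Theorems 2.2 and 2.3 give the two statements on consistency. The probability in (2.2) is at most $v/(n\bar G(x_n))$. If $r_n\to0$, then eventually $\tau\le\log n$, and Lemma 3.3 gives the last claim. □

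*Proof of Theorem 2.4.* (a) We have $\varepsilon_0=(1-\varrho^2)X_0+\varrho N$, with $N$ standard normal and independent of $X_0$. Given $X_0>x_n$, the excess $X_0-x_n$ tends to zero in probability. For fixed $v$, the upper $v/n$-quantile of $f$ is $\sqrt{2\log n}+o(1)$. The first claim thus follows from (2.2).

Now let $\bar G(x_n)=n^{-\beta}$, so that $(1-\varrho^2)x_n\sim\mu\sqrt{2\log n}$. Substitute $y=v\sqrt{2\log n}$. For $v\le\mu/(1-\varrho^2)$, the normal tail estimate gives, locally uniformly in $v$,

$$W_{x_n}(y)f(y)=n^{-(v-\mu)^2/\varrho^2+o(1)},\qquad W_{x_n}^2(y)f(y)=n^{v^2-2(v-\mu)^2/\varrho^2+o(1)}.$$

For larger $v$ the exponents are $\beta-v^2$ and $2\beta-v^2$, which are decreasing. Large values of $|v|$ are negligible because $W_{x_n}\le n^\beta$.

The exponent of $W_{x_n}^2f$ increases up to $v_*=2\mu/(2-\varrho^2)$, where it equals $2\mu^2/(2-\varrho^2)$, and decreases afterwards. Note that $v_*<\mu/(1-\varrho^2)$. Evaluating the exponent at $\min(v_*,1)$ shows that the first term of (1.1) is $n^{-\kappa+o(1)}$. As $\mu<1$, the exponent of the second term is that of $W_{x_n}f$ at $v=1$. There it agrees with the exponent of $(W_{x_n}^2f/n)^{1/2}$, so it is at most $-\kappa$. This proves the formula for $r_n$.

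To compute $e_n$, expand $\gamma_j(x-\varrho^jy)/g(x)$ in Hermite polynomials of $y$. The correlation of $X_0$ and $\varepsilon_{-j}$ is $\varrho^j\sqrt{1-\varrho^2}$. By Mehler's formula, the component of degree $m$ is therefore $\varrho^{jm}$ times that for $j=0$. Hence $\gamma^*(x,\cdot)/g(x)$ arises from $\gamma_0(x-\cdot)/g(x)$ by deleting the degrees $0$ and $1$ and multiplying degree $m\ge2$ by $1/(1-\varrho^m)$.

The function $\gamma_0(x-\cdot)/g(x)$ is the likelihood ratio of $N(l,\varrho^2)$ to $N(0,1)$, where $l=(1-\varrho^2)x$. At $x=x_n$ we thus obtain

$$ne_n^2\asymp\frac{\exp(l^2/(2-\varrho^2))}{\varrho\sqrt{2-\varrho^2}}-1-l^2=n^{2\mu^2/(2-\varrho^2)+o(1)}.$$

(b) Let $V_j=1-\xi_j$, so that $0\le V_j\le2$ and $P(V_j<v)\asymp\min(v,1)^\alpha$. The function $\Psi(d)=P(\sum_j\varrho^jV_j<d)$ is log-concave, and $\bar G(x_n)=\Psi(d)$ for $d=n^{-\nu}$. Let $J$ be the smallest integer with $2\varrho^J/(1-\varrho)\le d/2$. Then

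$$\prod_{j<J}P\big(V_j<d\varrho^{-j}/(2J)\big)\le\Psi(d)\le\prod_{j<J}P\big(V_j<d\varrho^{-j}\big).$$

Since $J=\log(1/d)/\log(1/\varrho)+O(1)$, this gives

$$-\log\Psi(d)\sim\frac{\alpha\log^2(1/d)}{2\log(1/\varrho)}\quad\text{as }d\to0.$$

The event $X>x_n$ forces $V_0<d$, so $e^\tau\ge1/P(V_0<d)$. By Lemma 3.4 and the sentence preceding it, $r_n$ is at least a constant multiple of $\min\{1,(nd^\alpha)^{-1/2}\}$.

For the upper bound put $u=d/\log^2(1/d)$. Concavity of $\log\Psi$ gives

$$\log\Psi(d/\varrho)-\log\Psi((d-u)/\varrho)\le-\frac{2u}d\log\Psi\big(d/(2\varrho)\big)=O(1).$$

Also $\Psi(d)\ge P(V_0<u)\Psi((d-u)/\varrho)$. On the support of $f$ we therefore have $W_{x_n}\le\Psi(d/\varrho)/\Psi(d)=O(u^{-\alpha})$. Since $W_{x_n}f$ is a density, (1.1) yields

$$r_n=O\big((nu^\alpha)^{-1/2}+(nu^\alpha)^{-1}\big).$$

For $\nu<1/\alpha$ this is $n^{-(1-\alpha\nu)/2+o(1)}$. □
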